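# The worst-case efficiency of the Gaussian kernel among spherical kernels: the classical formula is exact from dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth density on $\mathbb R^d$, using the Gaussian instead of the Epanechnikov kernel multiplies the optimal mean integrated squared error (MISE), asymptotically, by a known constant $\rho_d$. We ask how large this factor can be for an arbitrary square-integrable density, against any nonnegative spherically symmetric kernel tailored to that density and to the sample size $n$. Kernels and bandwidths are nonrandom. We show that the worst-case factor converges to $\rho_d$ as $n\to\infty$ if and only if $d\ge5$. For $d\ge5$, the classical formula is likewise the limiting worst case for Student kernels with finite variance. Against spherical kernels that decrease away from the origin, the best dimension-free bound on the Gaussian's limiting worst-case factor is $e^2/4$. Against Student kernels and other normal scale mixtures it is at most $(1-e^{-d/4})^{-2}$, and the exponent is sharp for the class of mixtures.

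Keywords: Kernel Choice; Relative Efficiency; Student Kernel; Characteristic Function; Nonparametric Density Estimation.
JEL Classification: C14.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent draws from a square-integrable density $f$ on $\mathbb R^d$. By a kernel we mean a square-integrable probability density $K$. We write $K_h(x)=h^{-d}K(x/h)$, and $\|\cdot\|$ for the $L^2$ norm. The estimator $\widehat f(u)=n^{-1}\sum_iK(u-x_i)$ has MISE

$$M_n(K,f)=N_n(K,f)-\frac{\|K*f\|^2}{n},\qquad N_n(K,f)=\|K*f-f\|^2+\frac{\|K\|^2}{n}. \tag{1}$$

If $f$ is smooth and $K$ is spherically symmetric with finite marginal variance $k_{21}$, then $\inf_hM_n(K_h,f)$ depends on $K$ asymptotically through the factor $(k_{21}^{d/2}\|K\|^2)^{4/(d+4)}$. This factor is smallest for the Epanechnikov kernel $K^*(x)\propto\{1-|x|^2/(d+4)\}_+$; see Epanechnikov (1969) and Wand and Jones (1995). Denote by $\rho(K)$ the factor of $K$ divided by that of $K^*$. For the standard Gaussian kernel $\phi$,

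$$\rho_d=\rho(\phi)=\frac{(d+4)^2}{16}\left\{\frac{2}{\Gamma(d/2+3)}\right\}^{4/(d+4)}. \tag{2}$$

The value $\rho_1\approx1.04$ is the usual reason for saying that the choice of kernel matters little.

Abadir and Lubrano (2023) point out that this ranking need not survive in finite samples. They build their bandwidth formulae on Student t($\nu$) kernels, lower $\nu$ as the data move away from normality, and report simulated gains over both Gaussian and Epanechnikov estimators. Their theoretical comparison of kernels (their Proposition 3) is again the asymptotic one for smooth densities. This leaves open how much can be gained by tuning $\nu$, or by going further and tuning the whole profile of the kernel.

Earlier comparisons of this kind restrict the density. Building on the Fourier approach of Watson and Leadbetter (1963), Cline (1990) found the asymptotic MISE when the characteristic function of $f$ has a regularly varying form. For discontinuous densities, van Eeden (1985) showed that the optimal kernel is no longer Epanechnikov's. Marron and Wand (1992) computed exact MISEs for normal mixtures, and Hansen (2005) chose the order of the kernel by minimax regret over two-component normal mixtures. Hjort and Ushakov (1999) gave finite-sample upper bounds under bounded-variation conditions.

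Results that cover all densities have addressed other questions. They include the $L^1$ lower bounds of Devroye and Penrod (1984) and the characterization of admissible kernels by Cline (1988).

None of these gives the worst-case ratio of optimal MISEs,

$$W_n(K,\mathcal L)=\sup_f\ \frac{\inf_{h>0}M_n(K_h,f)}{\inf_{L\in\mathcal L}M_n(L,f)}, \tag{3}$$

where $\mathcal L$ is a class of rival kernels and $f$ ranges over all square-integrable densities. The supremum is taken at each $n$, so it includes densities for which the usual expansions are still inaccurate. The rival may depend on both $f$ and $n$.

We shall show that, for the class of all spherical kernels, $W_n(\phi,\mathcal L)\to\rho_d$ exactly when $d\ge5$. In these dimensions, no density is asymptotically less favourable to the Gaussian kernel than a smooth one. For $d\le4$ we construct worse densities: in one dimension the loss can be 49% rather than 4%. We also bound what any choice of $\nu$ can achieve.

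## 2 Method for comparing kernels at each frequency

Write $\widetilde K(t)=\int e^{it^\top x}K(x)\,\mathrm dx$. For a symmetric kernel $L$,

$$\|L*f-f\|^2=(2\pi)^{-d}\int|\widetilde f(t)|^2\{1-\widetilde L(t)\}^2\,\mathrm dt. \tag{4}$$

To compare kernels for all $f$ at once, we need an upper bound for $\widetilde L(t)$ at each $t$ in terms of $\|L\|$ alone.

**Definition 1** *A kernel is spherical if it is a function of $|x|$, and bell-shaped if this function is nonincreasing. It is a normal mixture if it equals $\mathrm E\,\phi_S$ for a positive random variable $S$. The three classes are denoted by $\mathcal S\supset\mathcal B\supset\mathcal N$. The width of a kernel $L$ is the number $b$ for which $\|K^*_b\|=\|L\|$.*

Each class is closed under rescaling, and every Student kernel belongs to $\mathcal N$. The width plays the role of the canonical scaling of Marron and Nolan (1989), but it needs no moments. Throughout, we put

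$$m=d/2,\qquad \gamma=\sqrt{\rho_d},\qquad z=b^2|t|^2/2.$$

Direct integration gives

$$\gamma^{m+2}=\frac{\|\phi\|^2}{\|K^*\|^2}=\frac{\{(m+2)/2\}^{m+1}}{\Gamma(m+2)}.$$

Hence the Gaussian kernel with $h^2=\tau b^2$ satisfies

$$\widetilde\phi_h(t)=e^{-\tau z},\qquad \|\phi_h\|^2=\gamma^{m+2}\tau^{-m}\|L\|^2. \tag{5}$$

A spherical kernel has $\widetilde L(t)=\int\Omega_d(|t||x|)L(x)\,\mathrm dx$, where $\Omega_d(r)=\Gamma(m)(2/r)^{m-1}J_{m-1}(r)$ and $J$ is the Bessel function. Let $\sigma_d$ be the supremum of $\Omega_d$ beyond its first positive zero. Appendix A shows that

$$\sigma_4<0.065,\qquad \sigma_d<0.036\quad(d\ge5). \tag{6}$$

For bell-shaped $L$, put $\sigma(L)=0$ if $d=1$ and $\sigma(L)=\sigma_{d+2}$ if $d\ge2$. For other spherical $L$, put $\sigma(L)=\sigma_d$.

**Lemma 1** *Let $L$ be spherical, with width $b$.*

*(i) Let $0<a\le k\le d/4$, $c=e^{-a}(1-a/k)$ and $q=a^{k+1}e^{-a}/k$. If $c\ge\sigma(L)$, then*

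$$\widetilde L(t)\le e^{-z}\quad(z\le a),\qquad\qquad \widetilde L(t)\le c+qz^{-k}\quad(z>0).$$

*(ii) If $d=5$, then $\widetilde L(t)\le0.036+0.3\,z^{-5/4}$ for all $z>0$.*

Bounds on characteristic functions in terms of norms of the density are classical; see Ushakov (1999). What matters here is that the constant in $e^{-z}$ is exact. Letting $t\to0$ in that inequality gives $k_{21}\ge b^2$, which is the optimality of the Epanechnikov kernel. The lemma extends this optimality from frequency zero to a whole band, and controls the transform outside the band.

## 3 General solution for the Gaussian kernel

### 3.1 Bounds for every density and sample size

**Theorem 1** *Let $f$ be any square-integrable density, and let $n\ge1$.*

*(a) Let $d\ge5$, let $L$ be spherical, and put $h=(4\pi)^{-1/2}(\rho_d\|L\|^2)^{-1/d}$. Then*

$$\|\phi_h\|^2=\rho_d\|L\|^2,\qquad \|\phi_h*f-f\|^2\le\rho_d\|L*f-f\|^2,$$

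*and so $N_n(\phi_h,f)\le\rho_dN_n(L,f)$.*

*(b) Let $d\ge1$ and let $L$ be bell-shaped. Then $\inf_hN_n(\phi_h,f)\le(e^2/4)N_n(L,f)$.*

Part (a) is an explicit exchange rate from any spherical kernel to the Gaussian, and it does not involve $f$ or $n$. By a linear change of variables, both inequalities for $N_n$ extend to elliptical kernels when the Gaussian is given the same shape matrix.

The theorem is stated for $N_n$, but the remaining term of (1) is uniformly negligible.

**Lemma 2** *There is a constant $C_d$, depending only on $d$, such that for all $f$, $n$ and $L$ covered by either part of Theorem 1,*

$$\{1-C_dn^{-d/(d+4)}\}N_n(L,f)\le M_n(L,f)\le N_n(L,f).$$

### 3.2 Sharpness and the dimension threshold

**Theorem 2** *(a) If $d\ge5$, then $W_n(\phi,\mathcal S)$ and $W_n(\phi,\mathcal B)$ both converge to $\rho_d$ as $n\to\infty$.*

*(b) If $d\le4$, then neither does. Their lower limits are at least the values in the last row below.*

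| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho_d$ | 1.041 | 1.082 | 1.120 | 1.155 |
| lower bound | 1.49 | 1.30 | 1.20 | 1.16 |

*(c) $\sup_{d\ge1}\limsup_{n\to\infty}W_n(\phi,\mathcal B)=e^2/4\approx1.847$.*

Thus neither constant in Theorem 1 can be lowered. For example, the limiting worst case is $\rho_5\approx1.186$ in five dimensions and $\rho_{10}\approx1.307$ in ten. We do not determine its exact value for $d\le4$.

These are ratios of risks at equal sample sizes. The corresponding ratio of sample sizes for smooth densities is unbounded in $d$; see Popov and Zanetti (2024).

The densities behind part (b) are

$$f_T(x)=\phi(x)\,\frac{1+\cos(Tv^\top x)}{1+e^{-T^2/2}}, \tag{7}$$

where $v$ is a unit vector and $T$ is of order $n^{1/d}$. At this frequency, resolving the oscillation costs a Gaussian kernel as much variance as it saves in squared bias. A narrow peak on a wide flat base resolves a fraction $p$ of the oscillation at a variance cost of order $p^2$, and does better. This advantage falls with $d$ while $\rho_d$ rises. By Theorem 1, no construction can overtake $\rho_d$ once $d\ge5$.

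## 4 Student kernels and other normal mixtures

We now return to the kernels of Abadir and Lubrano (2023). The next theorem bounds both their gain and their loss relative to the Gaussian.

**Theorem 3** *(a) For every $d$, $n$, square-integrable density $f$ and $L\in\mathcal N$,*

$$\inf_hN_n(\phi_h,f)\le(1-e^{-d/4})^{-2}N_n(L,f).$$

*Hence $\limsup_nW_n(\phi,\mathcal N)\le(1-e^{-d/4})^{-2}$. Conversely, as $d\to\infty$,*

$$\liminf_{n\to\infty}W_n(\phi,\mathcal N)\ge1+\{4e^{-2}+o(1)\}\,\frac{e^{-d/4}}{d}.$$

*(b) Let $K\in\mathcal N$ have finite variance, as the Student kernel does for $\nu>2$. For every $d$, $n$ and square-integrable density $f$,*

$$\inf_hN_n(K_h,f)\le\frac{\rho(K)}{\rho_d}\inf_hN_n(\phi_h,f).$$

*If $d\ge5$, then $W_n(K,\mathcal S)\to\rho(K)$.*

Suppose that $\nu$ and $h$ are both chosen with full knowledge of $f$. By Theorem 1(b), the best Gaussian value of $N_n$ is reduced by less than 46%, whatever the dimension. By Theorem 3(a), the reduction is below 16% when $d=10$ and below 1.4% when $d=20$. The possible loss from a fixed $\nu>2$ is the full asymptotic factor $\rho(K)/\rho_d$.

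In one dimension, a bound for the Epanechnikov kernel also follows. Take $g^2=0.45h^2$ and $w=h^2t^2/2$. Then $\|K_g^*\|^2<1.42\|\phi_h\|^2$. Since $\widetilde K^*(t)=\Omega_5(\sqrt5\,t)>-0.09$,

$$1-\widetilde K^*_g(t)\le\min(0.45w,\,1.09)\le1.2\,(1-e^{-w}).$$

Theorem 1(b) then gives, for every bell-shaped $L$,

$$\inf_gN_n(K_g^*,f)\le1.44\,(e^2/4)N_n(L,f)<2.7N_n(L,f).$$

Table 3 of Abadir and Lubrano (2023) reports ratios as high as 8.67 in favour of Student over Epanechnikov kernels. Those are ratios of realized errors under rule-of-thumb bandwidths, which our bounds do not cover. The comparison suggests that much of that gain comes from the bandwidth rule rather than the shape of the kernel.

# Technical appendix

## A Bounds on the transform of a spherical kernel

### A.1 Facts about Bessel functions

Let $j_1<j_2<\cdots$ be the positive zeros of $\Omega_d$. We use the following facts from Watson (1944), mainly Chapter 15.

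The first zero $j^*$ of $\Omega_{d+2}$ lies in $(j_1,j_2)$. The product formula $\Omega_d(r)=\prod_i(1-r^2/j_i^2)$ holds, with Rayleigh's sums

$$\sum_i j_i^{-2}=\frac1{4m},\qquad\sum_i j_i^{-4}=\frac1{16m^2(m+1)},\qquad\sum_i j_i^{-6}=\frac1{32m^3(m+1)(m+2)}. \tag{8}$$

The uniform and Epanechnikov densities on the ball of radius $R$ have transforms $\Omega_{d+2}(R|t|)$ and $\Omega_{d+4}(R|t|)$. In particular,

$$d\int_0^R\Omega_d(r)r^{d-1}\mathrm dr=R^d\,\Omega_{d+2}(R). \tag{9}$$

We now prove (6). The equation $\Omega_d''+(d-1)\Omega_d'/r+\Omega_d=0$ makes $\Omega_d^2+\Omega_d'^2$ nonincreasing. So $\sigma_d$ is attained at the first local maximum beyond the origin, which is the second positive zero of $J_m$. For $d=4,5,6$ these zeros are $8.4172$, $9.0950$ and $9.7610$, and the values of $\Omega_d$ there are $0.0645$, $0.0356$ and $0.0209$.

For $R\ge j^*$, the integral in (9) may be started at $j^*>j_1$. This gives $\sigma_{d+2}\le\sigma_d$, a monotonicity of the kind found by Szász (1950), and (6) follows.

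### A.2 Proof of Lemma 1

*Step 1: removing the side lobes.* For any $c\ge\sigma(L)$ and $t\ne0$, we claim that

$$\widetilde L(t)-c\le\int_{|t||x|<j_1}\{\Omega_d(|t||x|)-c\}_+L(x)\,\mathrm dx. \tag{10}$$

This is immediate if $c\ge\sigma_d$. A bell-shaped kernel is a mixture of uniform densities on centred balls. For such a kernel it therefore suffices to show, for every $R>0$, that

$$\int_0^R(\Omega_d-c)\,r^{d-1}\mathrm dr\le\int_0^{\min(R,j_1)}(\Omega_d-c)_+\,r^{d-1}\mathrm dr.$$

For $R\le j_2$ this holds because $\Omega_d\le0\le c$ on $[j_1,j_2]$. For $R>j_2$ and $c\ge\sigma_{d+2}$, the left side is nonpositive by (9). For $d=1$ and $c\ge0$, it holds because $\int_{\pi/2}^R(\cos r-c)\,\mathrm dr\le0$ whenever $R\ge\pi/2$. This proves (10).

Apply the Cauchy–Schwarz inequality to (10), and use $\|L\|^2=(4\pi b^2)^{-m}\gamma^{-m-2}$. In polar coordinates, the result is $\widetilde L(t)\le c+\beta(c)^{1/2}z^{-d/4}$, where

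$$\beta(c)=\frac{4m(m+1)}{(m+2)\{4(m+2)\}^m}\int_0^{j_1}\{\Omega_d(r)-c\}_+^2\,r^{d-1}\mathrm dr. \tag{11}$$

*Step 2: bounding the main lobe.* Put $y=r^2/\{4(m+2)\}$ and $\alpha_i=4(m+2)/j_i^2$, so that $\Omega_d(r)=\prod_i(1-\alpha_iy)$. By (8),

$$\sum_i\alpha_i=1+\frac2m,\qquad \alpha_1\ge\frac{\sum_i\alpha_i^3}{\sum_i\alpha_i^2}=\frac2m.$$

For $r\le j_1$, every factor of the product is nonnegative and $y\le1/\alpha_1\le m/2$. Since $(1-s)e^s$ decreases for $s\ge0$,

$$\Omega_d(r)\le(1-\alpha_1y)e^{\alpha_1y}e^{-(1+2/m)y}\le u(y),\qquad u(y)=e^{-y}(1-2y/m).$$

On $[0,m/2]$ the function $u$ decreases from 1 to 0, with $-u'(y)=e^{-y}(m+2-2y)/m$. For $0<s\le m/2$, changing variables in (11) gives

$$\beta(u(s))\le B(s),\qquad B(s)=\frac{2m(m+1)}{m+2}\int_0^s\{u(y)-u(s)\}^2y^{m-1}\mathrm dy.$$

Differentiate, integrate by parts, and use $(m+1)(m+2-2y)/(m+2)\le m+1-y$:

$$
\begin{aligned}
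B'(s)&=\frac{4(m+1)}{m+2}\,|u'(s)|\int_0^s|u'(y)|\,y^m\,\mathrm dy\\
&\le\frac4m|u'(s)|\int_0^se^{-y}(m+1-y)y^m\,\mathrm dy
=\frac4m|u'(s)|\,e^{-s}s^{m+1}
=\frac{\mathrm d}{\mathrm ds}\left(\frac4{m^2}e^{-2s}s^{m+2}\right).
\end{aligned}
$$

Since $B(0)=0$, we get $B(s)^{1/2}\le\{e^{-s}-u(s)\}s^{d/4}$. Thus, whenever $0<s\le d/4$ and $u(s)\ge\sigma(L)$,

$$\widetilde L(t)\le u(s)+\{e^{-s}-u(s)\}(s/z)^{d/4}. \tag{12}$$

*Step 3: part (i).* For any $0<a\le k$, with $c$ and $q$ defined as in the lemma,

$$e^{-z}\le c+qz^{-k}\qquad(z>0). \tag{13}$$

Indeed, $z^k(e^{-z}-c)$ has derivative $kz^{k-1}\{e^{-z}(1-z/k)-c\}$. It is therefore largest at $z=a$, where it equals $q$.

Since $k\le d/4$, we have $u(a)\ge c\ge0$, so $u(a')=c$ for some $a'\in[a,d/4]$. For $0<z\le a'$, taking $s=z$ in (12) gives $\widetilde L(t)\le e^{-z}$, and (13) gives the second bound. For $z>a'$, taking $s=a'$ gives

$$\widetilde L(t)-c\le(e^{-a'}-c)(a'/z)^k\le qz^{-k},$$

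by (13) at $a'$.

*Step 4: part (ii).* Here $\Omega_5(r)=3(\sin r-r\cos r)/r^3$ and $j_1<3\pi/2$. The functions $\Omega_5^2r^4$ and $\Omega_5r^4$ have antiderivatives

$$9\left(\frac r2+\frac{\sin2r}4-\frac{\sin^2r}r\right)\qquad\text{and}\qquad3\{(3-r^2)\sin r-3r\cos r\}.$$

With $c=0.036$, which exceeds $\sigma(L)$ by (6),

$$\int_0^{3\pi/2}(\Omega_5-c)^2r^4\mathrm dr=\frac{27\pi}4-\frac6\pi-6c\left(\frac{9\pi^2}4-3\right)+\frac{c^2}5\left(\frac{3\pi}2\right)^5<15.76.$$

So $\beta(c)<15.76\times70/(9\times18^{5/2})<0.09$, and Step 1 gives the result. ∎

## B Upper bounds

### B.1 Proof of Theorem 1

Put $\ell=m+2$. Binet's formula reads $\Gamma(\ell+1)=\sqrt{2\pi\ell}\,(\ell/e)^\ell e^{\vartheta(\ell)}$, with $\vartheta$ positive and decreasing. It turns (2) into

$$\log\gamma=\log\frac e2-\frac{\log(\pi\ell/2)}{2\ell}-\frac{\vartheta(\ell)}\ell.$$

Hence

$$\rho_d\ \text{increases to}\ e^2/4\ \text{as}\ d\to\infty. \tag{14}$$

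Evaluating (2) at $d=5$ and $d=6$ shows that $\gamma>1.089$ for $d=5$ and $\gamma>1.1$ for $d\ge6$.

*Dimensions $d\ge2$.* We claim that

$$1-\widetilde L(t)\ge\theta(1-e^{-\tau z})\qquad\text{for all }t, \tag{15}$$

in each of the following three cases.

| Case | $\theta$ | $\tau$ | $k$ | $z_0$ | $c$ | $q$ |
|---|---|---|---|---|---|---|
| I: $d=5$, $L\in\mathcal S$ | $1/1.089$ | 1.089 | 5/4 | 1 | 0.036 | 0.3 |
| II: $d\ge6$, $L\in\mathcal S$ | $1/1.1$ | 1.1 | 3/2 | 1.3 | 0.037 | 0.351 |
| III: $2\le d\le4$, $L\in\mathcal B$ | $2/e$ | 0.85 | 1/2 | 0.44 | 0.078 | 0.376 |

The three values of $e^{-z_0}(1-z_0/k)$ exceed $0.073$, $0.0363$ and $0.077$. By (6), Lemma 1(i) therefore applies with $a=z_0$. It proves (15) for $z\le z_0$, because $\theta\max(\tau,1)\le1$.

We also have $\widetilde L(t)\le c+qz^{-k}$ with the tabulated constants. In case I this is Lemma 1(ii). In the other cases it is Lemma 1(i), with $c$ and $q$ rounded up. Putting $D=1-\theta-c>0$, it remains to show that

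$$z^k(D+\theta e^{-\tau z})\ge q\qquad(z\ge z_0).$$

By the weighted arithmetic–geometric mean inequality, the left side is at least

$$P_p(z)=\left(\frac D{1-p}\right)^{1-p}\left(\frac\theta p\right)^pz^ke^{-p\tau z}\qquad(0<p<1).$$

It is also at least the increasing function $P_0(z)=Dz^k$. Each $P_p$ is log-concave, so its minimum on an interval is at an endpoint. We use $p=\frac34,\frac12,\frac14,0$ on $[z_0,z_1]$, $[z_1,z_2]$, $[z_2,z_3]$, $[z_3,\infty)$ respectively. The minima, rounded down, are as follows.

| Case | $z_1,\ z_2,\ z_3$ | $p=3/4$ | $p=1/2$ | $p=1/4$ | $p=0$ |
|---|---|---|---|---|---|
| I | 2, 3.2, 5 | 0.336 | 0.307 | 0.304 | 0.341 |
| II | 2, 3.2, 5 | 0.399 | 0.416 | 0.455 | 0.602 |
| III | 1, 2, 4.2 | 0.458 | 0.447 | 0.386 | 0.381 |

Every entry exceeds the corresponding $q$, which proves (15).

Let $d\ge5$. Since $(1-e^{-\tau z})/\tau$ decreases in $\tau$, (15) gives $1-e^{-\gamma z}\le\gamma\{1-\widetilde L(t)\}$. The bandwidth in part (a) is $h^2=\gamma b^2$, so (4) and (5) prove part (a). By (14), part (b) follows for these dimensions.

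For $d=2,3,4$, take $h^2=0.85b^2$. By (15), the squared bias is multiplied by at most $e^2/4$. By (5), the squared norm is multiplied by less than $1.33$, $1.56$ and $1.846$ respectively. All three are below $e^2/4$.

*Dimension one.* Here we average over the two bandwidths $h=b$ and $h=0.4b$. By (5), their average squared norm is $1.75\gamma^{5/2}\|L\|^2<1.84\|L\|^2$. By (4), it is enough to prove

$$F(z)\le\frac{e^2}4\{1-\widetilde L(t)\}^2,\qquad F(z)=\frac{(1-e^{-z})^2+(1-e^{-0.16z})^2}2.$$

Apply Lemma 1(i) with $a=k=1/4$, so that $c=0$ and $q<0.551$. For $z\le1/4$ the claim follows from $F(z)\le(1-e^{-z})^2$.

For $z\ge1/4$ we need $F(z)\le G(z)$, where $G(z)=(e^2/4)(1-0.551z^{-1/4})^2$. Both functions increase on this range. Their values at twelve points are as follows.

| $z$ | 0.25 | 0.5 | 1 | 1.7 | 2.6 | 3.9 | 5.5 | 7.7 | 10 | 12.5 | 15.5 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
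| $F$, rounded up | | .081 | .211 | .363 | .487 | .588 | .668 | .751 | .819 | .874 | .920 | .961 |
| $G$, rounded down | .090 | .219 | .372 | .494 | .591 | .682 | .757 | .827 | .879 | .923 | .963 | 1.01 |

Each value of $G$ exceeds the value of $F$ at the next point, and $G(20)>1>F$. So $F\le G$ on $[1/4,\infty)$. The average of the two values of $N_n(\phi_h,f)$, and hence the smaller one, is at most $(e^2/4)N_n(L,f)$. ∎

### B.2 Proof of Lemma 2

Lemma 1(i) applies with $k=1/4$ and $a=1/5$, since then $c>0.16>\sigma(L)$. It gives $\widetilde L(t)\le e^{-\min(z,1/5)}$.

Below, the $c_i$ are positive constants depending only on $d$. As $|\widetilde f|\le1$, at least half of $\int|\widetilde f|^2$ comes from the region $|t|\ge c_1\|f\|^{2/d}$. In that region $z\ge c_2y^{-2/d}$, where $y=\|L\|^2/\|f\|^2$. By (4),

$$\frac{N_n(L,f)}{\|f\|^2}\ge c_3\min(y^{-4/d},1)+\frac yn\ge c_4n^{-4/(d+4)}.$$

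The last step follows by treating $y\le n^{d/(d+4)}$ and $y>n^{d/(d+4)}$ separately. The lemma now follows from $0\le N_n-M_n\le\|f\|^2/n$. ∎

## C Lower bounds

### C.1 Oscillating densities

**Lemma 3** *Let $\mathcal L$ be one of $\mathcal S,\mathcal B,\mathcal N$. Let $L\in\mathcal L$, and let $\lambda$ be the value of $\widetilde L$ on the unit sphere. For every $A>0$,*

$$\liminf_{n\to\infty}W_n(\phi,\mathcal L)\ge\frac{\inf_{w>0}\{(1-e^{-w})^2+Aw^{-m}\}}{(1-\lambda)^2+A(8\pi)^m\|L\|^2}. \tag{16}$$

**Proof** Put $\mu=\|\phi\|^2/2$, and take the density (7) with $T^d=n\mu A(8\pi)^m$. Its transform is

$$\widetilde f_T(t)=\frac{\widetilde\phi(t)+\frac12\widetilde\phi(t-Tv)+\frac12\widetilde\phi(t+Tv)}{1+e^{-T^2/2}}.$$

Consider the image of the measure $(2\pi)^{-d}|\widetilde f_T|^2\mathrm dt$ under $t\mapsto t/T$. It converges weakly to the measure with mass $2\mu$ at the origin and mass $\mu/2$ at each of $\pm v$. By (4), $N_n(L_{1/T},f_T)$ converges to $\mu$ times the denominator of (16).

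Fix $\epsilon\in(0,1)$. For large $n$, the region $|t|^2>(1-\epsilon)T^2$ has mass at least $(1-\epsilon)\mu$. Putting $w=(1-\epsilon)h^2T^2/2$, we get, for all $h$ simultaneously,

$$N_n(\phi_h,f_T)\ge(1-\epsilon)\mu(1-e^{-w})^2+(1-\epsilon)^m\mu Aw^{-m}.$$

Finally, $0\le N_n-M_n\le\|f_T\|^2/n\to0$ for all kernels. Let $n\to\infty$ and then $\epsilon\to0$. ∎

### C.2 Proof of Theorem 2

Take $f=\phi$ and Epanechnikov rivals. The classical expansion recalled in Section 1 gives, for spherical $K$ with finite variance,

$$\liminf_{n\to\infty}W_n(K,\mathcal B)\ge\rho(K). \tag{17}$$

Parts (a) and (c) follow from (17), Theorem 1, Lemma 2 and (14).

For part (b), the numerator of (16) equals 1 whenever $A\ge\max_ww^m(2e^{-w}-e^{-2w})$. The function being maximized is log-concave. For $d=1,2,3,4$, it peaks at $w\approx0.732$, $1.212$, $1.673$, $2.134$, with values $0.6251$, $0.6140$, $0.7360$, $1.0142$.

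Let $L$ give weight $p$ to the Epanechnikov density on the ball of radius $r$, and weight $1-p$ to the uniform density on the ball of radius $R\ge r$. Then $L$ is bell-shaped, and

$$\lambda=p\,\Omega_{d+4}(r)+(1-p)\,\Omega_{d+2}(R),$$

$$(8\pi)^m\|L\|^2=p^2\,\frac{2\Gamma(m+2)}{m+2}\left(\frac8{r^2}\right)^m+(1-p^2)\,\Gamma(m+1)\left(\frac8{R^2}\right)^m.$$

We use the following values, where $R=\infty$ means that we let $R\to\infty$ in (16).

| $d$ | $A$ | $r^2$ | $R$ | $p$ | $\Omega_{d+4}(r)$ | $\Omega_{d+2}(R)$ | denominator of (16) |
|---|---|---|---|---|---|---|---|
| 1 | 0.626 | 2 | $\infty$ | 0.4 | 0.81377 | 0 | $<0.669$ |
| 2 | 0.615 | 4 | $\infty$ | 1/3 | 0.70567 | 0 | $<0.768$ |
| 3 | 0.737 | 8 | $\infty$ | 1/3 | 0.54129 | 0 | $<0.828$ |
| 4 | 1.015 | 12 | 10 | 0.28 | 0.44123 | 0.02037 | $<0.861$ |

The reciprocals of the last column exceed $1.49$, $1.30$, $1.20$ and $1.16$. Since $W_n(\phi,\mathcal S)\ge W_n(\phi,\mathcal B)$, part (b) follows. ∎

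## D Proof of Theorem 3

*Part (a), upper bound.* Let $L=\mathrm E\,\phi_S$, and choose $h$ so that $\|\phi_h\|=\|L\|$. The Cauchy–Schwarz inequality gives $\int L\phi_h\le\|\phi_h\|^2$. This says that $\mathrm E\,V^{-m}\le1$, where $V=(S^2+h^2)/(2h^2)$.

Put $w=h^2|t|^2/2$, and suppose that $0<w\le d/4$. Applying (13) with $k=m$, $a=2w$ and $z=2wV$,

$$e^{-w}\widetilde L(t)=\mathrm E\,e^{-2wV}\le e^{-2w}\left(1-\frac{2w}m+\frac{2w}m\,\mathrm E\,V^{-m}\right)\le e^{-2w}.$$

Since $\widetilde L$ decreases in $|t|$, it follows for all $t$ that

$$1-\widetilde L(t)\ge1-e^{-\min(w,d/4)}\ge(1-e^{-d/4})(1-e^{-w}).$$

Now use (4), and then Lemma 2.

*Part (a), lower bound.* Put $k=d/4$ and $p=e^{-2}$. Apply Lemma 3 with $A=k^me^{-k}/p$ and $L=p\,\phi_{\sqrt{2k}}+(1-p)\phi_R$. As $R\to\infty$, the denominator of (16) tends to $1-pe^{-k}+p^2e^{-2k}$.

With $w=k+y$, the expression in the numerator is at least $1-e^{-k}H(y)$, where

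$$H(y)=2e^{-y}-p^{-1}(1+y/k)^{-2k}.$$

For $-k<y\le1$, we have $H(y)\le2e^{-y}-e^{2-2y}<0$. For $y\ge1$, the inequality $2s-s'\le s^2/s'$, valid for $s'>0$, gives

$$H(y)\le pe^{-2y}(1+y/k)^{2k}\le pe^{-2}(1+1/k)^{2k}=p\{1-k^{-1}+O(k^{-2})\}.$$

The ratio in (16) is therefore at least $1+\{1+o(1)\}pe^{-k}/k$, as claimed.

*Part (b).* Rescale $K=\mathrm E\,\phi_S$ so that $\mathrm E\,S^2=1$, and let $S'$ be an independent copy of $S$. By Jensen's inequality,

$$\widetilde K(t)\ge e^{-|t|^2/2},\qquad\|K\|^2=\mathrm E\{2\pi(S^2+S'^2)\}^{-m}\ge\|\phi\|^2.$$

Define $\eta\ge1$ by $\|K\|^2=\eta^{m+2}\|\phi\|^2$, so that $\eta^2=\rho(K)/\rho_d$. Given $h$, take $g^2=\eta h^2$. Then $\|K_g\|^2=\eta^2\|\phi_h\|^2$. With $w=h^2|t|^2/2$,

$$0\le1-\widetilde K_g(t)\le1-e^{-\eta w}\le\eta(1-e^{-w}).$$

Hence $N_n(K_g,f)\le\eta^2N_n(\phi_h,f)$, which proves the first assertion. For $d\ge5$, Theorem 1(a) and Lemma 2 now give $\limsup_nW_n(K,\mathcal S)\le\rho(K)$, and (17) gives the matching lower bound. ∎
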